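# GENERALIZED VARYING COEFFICIENT MODELS: DIMENSION-FREE RATES WITH CONDITIONAL P-SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a single coefficient function in a generalized varying coefficient model for longitudinal data, with canonical link and many covariates. The other coefficients are removed by conditioning on rounded sufficient statistics, and a P-spline is fitted to the resulting likelihood. We assume that the covariate of interest is bounded and has nondegenerate variance given the others, and that the linear predictor stays in a compact set of parameters (a sub-Gaussian predictor suffices for normal and binomial responses). The other coefficients then enter the error bound only through their spline approximation error. With $n$ subjects, and knots at least as fine as those of the coefficient of interest, they may carry up to a small multiple of $n/\log n$ parameters. No sparsity is needed. We also give a minimax lower bound over Hölder classes and a selection theorem for the nonnegative garrote. We do not claim that the estimator can be computed quickly.

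*Key words and phrases:* Conditional likelihood, diverging number of covariates, generalized varying coefficient models, longitudinal data, P-splines, variable selection.

## 1. Introduction

In a varying coefficient model (Hastie and Tibshirani (1993)) the effect of each covariate is a function of time. Its generalized form (Cai, Fan, and Li (2000)) also covers counts and binary outcomes. We observe $(t_{ij},\mathbf X_{ij},Y_{ij})$, $j=1,\dots,N_i$, on independent subjects $i=1,\dots,n$, and put $N=\sum_iN_i$. Here $t_{ij}\in[0,1]$ and $\mathbf X_{ij}=(X^{(0)}_{ij},\dots,X^{(d)}_{ij})'$, with $X_{ij}^{(0)}=1$. Given $\mathbf X_{ij}$, the response has density

$$\exp\{y\theta_{ij}-b(\theta_{ij})\},\qquad \theta_{ij}=\sum_{p=0}^dX^{(p)}_{ij}\beta_p(t_{ij}),\tag{1.1}$$

with respect to a known measure $\nu$ that is not concentrated at one point. A known scale parameter can be absorbed in $Y$ and $b$. We write $\Theta$ for the interior of the natural parameter space. The dependence within a subject is arbitrary.

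A typical question is how the effect of one exposure on a binary outcome evolves over time, after adjustment for a long list of confounders. Each confounder may have a small time-varying effect, so the adjustment uses far more parameters than the curve of interest.

Verhasselt (2014) studied P-splines (Eilers and Marx (1996)) in this model, building on Huang, Wu, and Zhou (2004). Let $K_p$ be the number of knot intervals and $\lambda_p$ the smoothing parameter for $\beta_p$, and let $\rho_n$ be the spline approximation error. For fixed $d$, comparable $K_p$, and $K_{\max}\log K_{\max}=o(n)$, Theorem 2 of that paper states that each coefficient has $L_2$ error of order at most

$$\Big(\frac1n+\frac{K_{\max}}{n^2}\sum_i\frac1{N_i}\Big)^{1/2}+\rho_n+\frac{K_{\max}^{3/2}\lambda_{\max}}n.\tag{1.2}$$

The estimator considered there replaces the inverse link by its tangent at zero, and the error of this replacement is absent from (1.2). For Poisson responses with $d=0$ and $\beta_0\equiv1$, for instance, it smooths $Y-1$ and so estimates $e-1$. We therefore take (1.2) as a benchmark and do not use it in our proofs.

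For the exact penalized likelihood of one function, Huang and Su (2021) obtain rates under a condition that reduces to $K^2=o(n)$ when the penalty is light. Quadratic conditions also appear in Kalogridis and Van Aelst (2020) for difference penalties, and in Cattaneo, Feng, and Shigida (2024) for spline M-estimators. Fan and Zhang (1999) estimate a coefficient at its own rate in the linear model with fixed $d$. Lian (2012) and Li, Ke, and Zhang (2015) allow large $d$ in generalized models, under sparsity.

Without sparsity, the obstacle is the incidental parameter bias of the likelihood (Neyman and Scott (1948)). It is typically of the order of the number of parameters divided by $n$. It is absent for least squares (Cattaneo, Jansson, and Newey (2018)), but is present in logistic regression even with constant coefficients. In that setting the classical root-$n$ theory needs roughly $d^2=o(n)$ (Portnoy (1988), He and Shao (2000)), and the jackknife needs roughly $d^{3/2}=o(n)$ (Lin et al. (2024)). Iterated bias correction reaches $d\le n^a$, $a<1$, in models that admit a suitable Gaussian approximation (Koltchinskii (2022)). Results for $d$ proportional to $n$ use Gaussian or similarly structured covariates (Sur and Candès (2019), Chen, Liu, and Mukherjee (2024)).

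We construct a P-spline estimator that avoids this bias. Suppose that $X^{(p)}$ and $\beta_p$ are bounded, that $X^{(p)}$ has nondegenerate variance given the other covariates, and that the linear predictor satisfies Assumption 1.4 below. For the random observation times of Lemma 1, we prove that

$$\|\widehat\beta_p-\beta_p\|_{L_2}=O_P\Big\{\Big(\frac1n+\frac{K_p}{n^2}\sum_i\frac1{N_i}\Big)^{1/2}+\rho_n+\frac{K_p\lambda_p}n\Big\},\tag{1.3}$$

provided that the last two terms tend to zero, the degrees are bounded, and $\sum_{p'}\max(K_{p'},K_p)\le cn/\log n$. Now $\rho_n$ is the joint approximation error defined in (2.3). The stochastic and penalty terms involve neither $d$ nor the knots of the other coefficients.

For example, if the coefficient vector has a bounded second derivative, the rate $n^{-2/5}$ holds up to $d\asymp n^{4/5}/\log n$. A bias of order $dK/n$, with $K\asymp n^{1/5}$, would spoil this rate beyond $d\asymp n^{2/5}$. With constant coefficients we get the root-$n$ rate for $d\le cn/\log n$. To our knowledge this special case is itself new for general covariate distributions.

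The result has limits. The variance condition excludes the baseline $\beta_0$ from (1.3), and we cover $\beta_0$ only for fixed $d$. Our upper and lower bounds differ by logarithmic factors. The criterion is convex, but we know of no way to evaluate it in time polynomial in $d$.

Section 2 contains the estimator and its rates, Section 3 treats variable selection, and Section 4 gives two special cases. Proofs are in the Appendix.

## 2. Conditional P-spline Estimator

Let $\mathcal P\subset\{0,\dots,d\}$ index the coefficients to be estimated. Its size is fixed, and the main case is $\mathcal P=\{p\}$. Split $\mathbf X_{ij}$ into $\mathbf Z_{ij}$, with indices in $\mathcal P$, and the remaining part $\mathbf W_{ij}$, whose coefficient vector is $\boldsymbol\beta_W$.

Let $\mathbb G_p$ be the space of splines of degree $q_p$ on $K_p$ equal intervals. For $p\in\mathcal P$ we use common values $q$ and $K$, with knot intervals $I_1,\dots,I_K$ and B-splines $B_1,\dots,B_{K+q}$. Write $\mathbf g_{\boldsymbol\alpha}=(\sum_l\alpha_{pl}B_l)_{p\in\mathcal P}$.

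From each subject who is observed in $I_l$, choose one of these observations uniformly at random, as in the within-cluster resampling of Hoffman, Sen, and Weinberg (2001). This gives a set $\mathcal J_l$ of $n_l$ independent observations, with response vector $\mathbf Y_l$. The vectors

$$\big(\mathbf W_{ij}'\mathbf g(t_{ij})\big)_{(i,j)\in\mathcal J_l},\qquad \mathbf g\in\prod_{p\notin\mathcal P}\mathbb G_p,$$

form a subspace of $\mathbb R^{n_l}$. Its dimension is at most

$$D=\max_l\sum_{p\notin\mathcal P}\dim(\mathbb G_p|_{I_l})\le\sum_{p\notin\mathcal P}\Big(\frac{K_p}K+q_p+2\Big).$$

Let the columns of $\mathbf O_l$ be an orthonormal basis of this subspace, computed from the times and the $\mathbf W_{ij}$ only.

The statistic $\mathbf O_l'\mathbf Y_l$ is sufficient for the unwanted spline parameters, and conditioning on it would remove them (Andersen (1970)). With discrete responses and continuous covariates, however, it usually determines $\mathbf Y_l$. We therefore round it, coordinate by coordinate:

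$$T_l(\mathbf y)=\lfloor n_l\mathbf O_l'\mathbf y\rfloor,\qquad A_l=\{\mathbf y\in\mathbb R^{n_l}:T_l(\mathbf y)=T_l(\mathbf Y_l)\}.$$

Approximate conditioning has been used for testing by Pierce and Peters (1999) and Barber and Janson (2022). Our main task is to show that it leaves enough information for estimation. Define

$$L_l(\boldsymbol\alpha)=\log\int_{A_l}\exp\Big\{\sum_{(i,j)\in\mathcal J_l}(y_{ij}-Y_{ij})\mathbf Z_{ij}'\mathbf g_{\boldsymbol\alpha}(t_{ij})\Big\}\,\nu^{n_l}(d\mathbf y).\tag{2.1}$$

This is a convex function, possibly taking the value $+\infty$. The conditional P-spline estimator is $(\widehat\beta_p)_{p\in\mathcal P}=\mathbf g_{\widehat{\boldsymbol\alpha}}$, where $\widehat{\boldsymbol\alpha}$ minimizes

$$S(\boldsymbol\alpha)=2\sum_{l=1}^KL_l(\boldsymbol\alpha)+\sum_{p\in\mathcal P}\lambda_p|\Delta^{k_p}\boldsymbol\alpha_p|^2.\tag{2.2}$$

Here $\lambda_p\ge0$, $\Delta^{k_p}$ takes differences of order $k_p$, and $|\cdot|$ is the Euclidean norm. If $\mathcal P$ contains all indices, then $D=0$, $A_l=\mathbb R^{n_l}$, and (2.1) is an ordinary negative log-likelihood.

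### 2.1. Consistency

We treat the times and the sets $\mathcal J_l$ as fixed. When they are random, the assumptions are understood conditionally on them. Subjects need not be identically distributed. Let $\|V\|_{\psi_2}=\inf\{a>0:\mathrm E\exp(V^2/a^2)\le2\}$, and let $M$ be a fixed constant.

**Assumption 1.**

1. The subjects are independent, and (1.1) holds for each observation.
2. $|\mathbf Z_{ij}|\le M$, and $\|\beta_p\|_\infty\le M$ for $p\in\mathcal P$.
3. The eigenvalues of $\mathrm E\,\mathrm{Cov}(\mathbf Z_{ij}\mid\mathbf W_{ij})$ are at least $1/M$. If $\mathcal P$ contains all indices, this is required of $\mathrm E(\mathbf Z_{ij}\mathbf Z_{ij}')$ instead.
4. Either (a) $\Theta=\mathbb R$, $b''\le M$ and $\|\theta_{ij}\|_{\psi_2}\le M$; or (b) all $\theta_{ij}$ lie almost surely in a fixed compact interval $\Theta_0\subset\Theta$.

Case (a) is meant for normal and binomial responses, while case (b) allows any family, including the Poisson. No eigenvalue condition is placed on $\mathbf W_{ij}$.

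**Assumption 2.** There is a number $n_*>0$ such that, for every $l$ and every polynomial $f$ of degree at most $q$,

$$n_l\le Mn_*,\qquad \sum_{(i,j)\in\mathcal J_l}f(t_{ij})^2\ge M^{-1}n_*\sup_{I_l}f^2.$$

**Lemma 1.** *Let the times be independent, with a common density bounded away from zero and infinity. There are positive constants $M,c,C$, depending only on these bounds and on $q$, such that Assumption 2 holds with probability at least $1-CKe^{-cn_*}$, where*

$$n_*=\sum_{i=1}^n\min\Big(1,\frac{N_i}K\Big).$$

*This number satisfies $n_*\ge n/K$ and $n_*^{-1}\le n^{-1}+Kn^{-2}\sum_iN_i^{-1}$. Assumption 2 also holds, with $n_*=n/K$, if $N_i=1$, $t_{i1}=(i-1/2)/n$ and $n/K\ge2q+1$.*

To measure the approximation error, let $|\cdot|_W$ be any nonrandom norm such that $\|\mathbf W_{ij}'\mathbf u\|\le|\mathbf u|_W$ for all $i,j,\mathbf u$. The norm on the left is $\|\cdot\|_{\psi_2}$ in case (a) and the essential supremum in case (b). A multiple of the Euclidean norm serves for sub-Gaussian covariate vectors in case (a). A multiple of the $\ell_1$ norm serves for bounded covariates in either case. Put $\lambda=\max_{p\in\mathcal P}\lambda_p$ and

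$$\rho_n=\max_{p\in\mathcal P}\min_{g\in\mathbb G_p}\|\beta_p-g\|_\infty+\min_{\mathbf g\in\prod_{p\notin\mathcal P}\mathbb G_p}\sup_t|\boldsymbol\beta_W(t)-\mathbf g(t)|_W.\tag{2.3}$$

The constants $c_0$ and $C$ below depend only on $M$, $\nu$, $\Theta_0$, $|\mathcal P|$, $q$ and the $k_p$, $p\in\mathcal P$. In particular, they do not depend on $d$.

**Theorem 1.** *There are $c_0,C>0$ with the following property. Suppose that Assumptions 1 and 2 hold and that*

$$D\log n+\log(2K)\le c_0n_*,\qquad \rho_n+\lambda/n_*\le c_0.\tag{2.4}$$

*Let $1\le x\le c_0n_*$. With probability at least $1-Ce^{-x}$, the criterion (2.2) has a unique minimizer, and*

$$\max_{p\in\mathcal P}\|\widehat\beta_p-\beta_p\|_\infty\le C\Big(\sqrt{\frac{x+\log K}{n_*}}+\rho_n+\frac\lambda{n_*}\Big).$$

**Theorem 2.** *Under the conditions of Theorem 1, with probability at least $1-Ce^{-x}$,*

$$\max_{p\in\mathcal P}\|\widehat\beta_p-\beta_p\|_{L_2}\le C\Big(\sqrt{\frac x{n_*}}+\rho_n+\frac\lambda{n_*}\Big).$$

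Lemma 1 and Theorem 2 give (1.3). Extra knots for the other coefficients do not increase the stochastic term, so we can use as many as (2.4) permits.

Call $f$ *$s$-smooth* in a norm $\|\cdot\|$ if $\|f^{(r)}(t)-f^{(r)}(t')\|\le M|t-t'|^{s-r}$ for all $t,t'$, where $r=\lceil s\rceil-1$.

**Corollary 1.** *Let Assumption 1 hold with $\mathcal P=\{p\}$, $p\ge1$, and let the times follow either design of Lemma 1. Suppose that $\max_iN_i=O(N/n)$ and $d\log N=o(n)$. Let $\beta_p$ be $s$-smooth and let $\boldsymbol\beta_W$ be $s_0$-smooth in $|\cdot|_W$, where $0<s_0\le s$.*

*Use a fixed degree of at least $\lceil s\rceil-1$ for all splines. Give each of the other coefficients $K_W=\lfloor cN/(d\log N)\rfloor$ knot intervals, with $c$ a small enough constant, and take*

$$K=\min\big\{K_W,\lceil\max(N^{1/(2s+1)},N/n)\rceil\big\},\qquad\lambda_p\le(N/K)^{1/2}.$$

*Then*

$$\|\widehat\beta_p-\beta_p\|_{L_2}=O_P\Big\{n^{-1/2}+N^{-s/(2s+1)}+\Big(\frac{d\log N}N\Big)^{s_0}\Big\}.$$

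For bounded $N_i$ and $s_0=s$, the univariate rate $n^{-s/(2s+1)}$ of Stone (1982) is thus attained whenever $d=O(n^{2s/(2s+1)}/\log n)$.

### 2.2. Optimality

**Theorem 3.** *Fix the exponential family and $0<s_0\le s$. Let $M$ be large enough and let $\Theta_0$ have positive length. Take $N_i=1$, $t_{i1}=(i-1/2)/n$ and $2\le d\le n$. Let $\mathcal M$ be the set of all coefficients and covariate laws that satisfy Assumption 1 and the smoothness conditions of Corollary 1 with $p=1$. There is $c>0$ such that, for all large $n$ and every estimator $\widetilde\beta_1$,*

$$\sup_{\mathcal M}P\Big[\|\widetilde\beta_1-\beta_1\|_{L_2}\ge c\Big\{n^{-s/(2s+1)}+\frac{(d/n)^{s_0}}{\log n}\Big\}\Big]\ge c.$$

Over this class, Corollary 1 is therefore sharp up to logarithmic factors in its last term. The proof uses covariate laws that differ between subjects. We make no claim of optimality of that term for identically distributed subjects.

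## 3. Nonnegative Garrote

The garrote of Breiman (1995) multiplies an initial estimate by a nonnegative factor, which is penalized so that it can vanish. We apply it to one coefficient at a time. For $p=1,\dots,d$, compute $\widehat\beta_p$ with $\mathcal P=\{p\}$. Let $\mathcal L_p(g)=\sum_lL_l/\sum_ln_l$ be the corresponding loss, viewed as a function of the spline $g$. For $\gamma>0$, set

$$\widehat c_p\in\arg\min_{z\ge0}\{2\mathcal L_p(z\widehat\beta_p)+\gamma z\},\qquad\widehat\beta_p^{\rm NNG}=\widehat c_p\widehat\beta_p.$$

Write $n_{*,p}$ and $\rho_{n,p}$ for the quantities of Section 2 in the $p$th fit. Let $\beta_{\min}$ be the smallest $L_2$ norm of a nonzero $\beta_p$, $p\ge1$, with $\beta_{\min}=\infty$ if there is none.

**Theorem 4.** *Suppose that Assumptions 1 and 2 and (2.4) hold for each of the $d$ fits, with the same constants. Let $1\le x\le c_0\min_pn_{*,p}/2$ and*

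$$\kappa=\max_{1\le p\le d}\Big(\sqrt{\frac{x+\log d}{n_{*,p}}}+\rho_{n,p}+\frac{\lambda_p}{n_{*,p}}\Big).$$

*There is a constant $C$ such that, if $C\kappa^2\le\gamma\le\beta_{\min}^2/C$, then with probability at least $1-Ce^{-x}$, for all $p=1,\dots,d$,*

1. *$\widehat\beta_p^{\rm NNG}\equiv0$ if and only if $\beta_p\equiv0$;*
2. *$\|\widehat\beta_p^{\rm NNG}-\beta_p\|_{L_2}\le C(\kappa+\gamma/\beta_{\min})$.*

The number of nonzero coefficients is unrestricted. If $C\kappa\le\beta_{\min}<\infty$, the choice $\gamma=\kappa\beta_{\min}$ selects the right model with error $O(\kappa)$. By comparison, the garrote bound in Verhasselt (2014, Theorem 3) is of larger order than the initial rate. Comparing $\gamma$ with the squared initial rate is familiar from the adaptive lasso (Zou (2006)).

## 4. Applications

### 4.1. A fixed number of covariates

Consider the sampling model of Verhasselt (2014): $d$ is fixed, the covariates are bounded, the eigenvalues of $\mathrm E\{\mathbf X(t)\mathbf X(t)'\}$ are bounded below, and the times are random as in Lemma 1. Let the coefficients be bounded, with predictor in a compact subset of $\Theta$.

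Take $\mathcal P=\{0,\dots,d\}$, with common knots and degree. Then $D=0$, and (2.4) holds for large $n$ if $K\log K/n$, $\rho_n$ and $K\lambda/n$ tend to zero. Theorem 2 gives (1.2) for all coefficients, including the baseline, with no approximation of the link. The penalty term improves from $K^{3/2}\lambda/n$ to $K\lambda/n$.

### 4.2. Generalized linear models

For constant coefficients and $N_i=1$, take $K_p=1$, $q_p=0$ and no penalty. With $\mathcal P=\{p\}$ we have $D=d$, $n_*=n$ and $\rho_n=0$, so Theorem 2 reads as follows.

**Corollary 2.** *In a generalized linear model with canonical link, let Assumption 1 hold for $\mathcal P=\{p\}$, and let $d\log n+\log2\le c_0n$. For $1\le x\le c_0n$, with probability at least $1-Ce^{-x}$, the estimator exists and*

$$|\widehat\beta_p-\beta_p|\le C\sqrt{x/n}.$$

The other covariates may be discrete, collinear or nonrandom. The conditional mean of $X^{(p)}$ given them may be an arbitrary unknown function.

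## Appendix

The letters $c,C$ denote positive constants that may change from line to line. On $I_l$ the functions $B_l,\dots,B_{l+q}$ are a basis of the polynomials of degree at most $q$. Rescaling $I_l$ shows that, for $g=\sum_j\alpha_jB_j$,

$$\sup_{I_l}|g|\asymp K^{1/2}\|g\|_{L_2(I_l)}\asymp|(\alpha_l,\dots,\alpha_{l+q})|.\tag{A.1}$$

We use the following inequality of Talagrand (1996, Theorem 6.6). If $\mathbf x$ has independent coordinates in $[-a,a]$ and $f$ is convex and 1-Lipschitz, then

$$P\{|f(\mathbf x)-\operatorname{med}f(\mathbf x)|\ge z\}\le4e^{-z^2/(16a^2)}.$$

It follows that $\{\mathrm Ef(\mathbf x)^2\}^{1/2}\le\operatorname{med}f(\mathbf x)+C$ when $f\ge0$. Hence, for an orthogonal projection $\Pi$ and any vector $\boldsymbol\mu$,

$$P\{|\Pi(\mathbf x-\boldsymbol\mu)|^2\le\sigma^2/4\}\le Ce^{-c\sigma^2},\qquad\sigma^2=\mathrm E|\Pi(\mathbf x-\boldsymbol\mu)|^2,\tag{A.2}$$

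with constants depending only on $a$.

### A.1. Proof of Lemma 1

Let $F$ be the law of the times. Subject $i$ is observed in $I_l$ with probability $1-\{1-F(I_l)\}^{N_i}\asymp\min(1,N_i/K)$. Given this event, the chosen time has law $F(\cdot\mid I_l)$.

Divide $I_l$ into $2q+1$ equal parts. By Chernoff's inequality, outside an event of probability $Ce^{-cn_*}$, each part contains between $cn_*$ and $Cn_*$ chosen times. We can then form at least $cn_*$ disjoint groups of $q+1$ times, taking one from each odd-numbered part. Lagrange interpolation gives $\sup_{I_l}f^2\le C\sum f(t_{ij})^2$ within each group. Summing over the groups and taking a union bound over $l$ proves the first claim. For equidistant times the counts have the required order deterministically.

The bound $n_*\ge n/K$ is immediate. Finally, the Cauchy–Schwarz inequality gives $n^2/n_*\le\sum_i\max(1,K/N_i)\le n+K\sum_iN_i^{-1}$. ∎

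### A.2. The likelihood on one knot interval

Fix $l$, drop it from the notation, and number the observations in $\mathcal J_l$ by $i=1,\dots,m$. They are independent, $m\le n$, and $m\asymp n_*$. By taking $c_0$ small we can make $m$ as large as we wish, and both $D\log m/m$ and $\rho=\rho_n$ as small as we wish.

Let $\mathbf g_{\boldsymbol\alpha^*}$ and $\mathbf g^*_W$ attain the minima in (2.3). The entries of $\boldsymbol\alpha^*$ are bounded, by (A.1). The function $L$ depends on $\boldsymbol\alpha$ only through the vector $\mathbf v$ of the $\bar k=(q+1)|\mathcal P|$ coefficients active on $I_l$. Let $\mathbf v^*$ correspond to $\boldsymbol\alpha^*$, and define the bounded vector $\boldsymbol\psi_i$ by $\boldsymbol\psi_i'\mathbf v=\mathbf Z_i'\mathbf g_{\boldsymbol\alpha}(t_i)$. Put

$$\eta_i=\mathbf W_i'\mathbf g_W^*(t_i),\qquad a_i=\mathbf W_i'\boldsymbol\beta_W(t_i)-\eta_i,\qquad\theta_i(\mathbf v)=\boldsymbol\psi_i'\mathbf v+\eta_i.$$

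Then $\|a_i\|_{\psi_2}\le C\rho$ and $\|\eta_i\|_{\psi_2}\le C$.

Let $G=\{i:|\eta_i|\le R\}$ for a large constant $R$. Outside an event of probability $Ce^{-cm}$,

$$\sum_ia_i^2\le Cm\rho^2,\qquad\sum_i\eta_i^2\le Cm,\qquad\sum_{i\in G}\mathrm{Var}(\mathbf u'\boldsymbol\psi_i\mid\mathbf W_i)\ge cm|\mathbf u|^2\ \text{ for all }\mathbf u.\tag{A.3}$$

The first two bounds follow from the exponential Markov inequality. For the third, the sum over all $i$ has expectation at least $cm|\mathbf u|^2$, by Assumptions 1.3 and 2 and (A.1). The indices outside $G$ contribute at most $CmR^{-2}|\mathbf u|^2$ to this expectation. Fix $R$ large and apply Hoeffding's inequality to the $\bar k^2$ matrix entries. If $\mathcal P$ contains all indices, then $a_i=\eta_i=0$ and the third bound is omitted.

For the rest of this subsection we condition on $\mathbf W_1,\dots,\mathbf W_m$ satisfying (A.3). Write $P$ for the true law of $(\mathbf Z,\mathbf Y)$. Let $P_{\mathbf v}$ be the law with the same distribution of $\mathbf Z$, but with parameters $\theta_i(\mathbf v)$ for the responses.

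There is $\delta_0>0$ such that, if $\rho\le\delta_0$ and $|\mathbf v-\mathbf v^*|\le2\delta_0$, then $b''\le C$ on the segment from $\theta_i(\mathbf v)$ to $2\theta_i-\theta_i(\mathbf v)$. This is automatic in case (a). In case (b), choose $\delta_0$ so that the segment lies in a fixed compact subset of $\Theta$. For $R_{\mathbf v}=dP/dP_{\mathbf v}$ we obtain

$$\begin{aligned}\mathrm ER_{\mathbf v}=\mathrm E_{\mathbf v}R_{\mathbf v}^2&=\mathrm E\exp\sum_i\big\{b(2\theta_i-\theta_i(\mathbf v))-2b(\theta_i)+b(\theta_i(\mathbf v))\big\}\\&\le\exp\{Cm(\rho^2+|\mathbf v-\mathbf v^*|^2)\}.\end{aligned}\tag{A.4}$$

The vector $\boldsymbol\eta$ lies in the column space of $\mathbf O$, whose dimension is at most $m$. Therefore

$$|\boldsymbol\eta'(\mathbf y-\mathbf Y)|\le|\boldsymbol\eta|\,|\mathbf O'(\mathbf y-\mathbf Y)|\le C\sqrt m\cdot\frac{\sqrt m}m=C\qquad(\mathbf y\in A).$$

Let $f_{\mathbf v}$ be the density of $\mathbf Y$ given $(\mathbf Z,T)$ under $P_{\mathbf v}$, where $T=T(\mathbf Y)$. It is proportional to $1_A(\mathbf y)\exp\{\sum_i\theta_i(\mathbf v)y_i\}$. By the last display, deleting $\boldsymbol\eta$ from the exponent changes this density by a factor bounded away from zero and infinity. Thus $L$ is finite and smooth on $|\mathbf v-\mathbf v^*|<2\delta_0$, and there

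$$|L(\mathbf v)+\log f_{\mathbf v}(\mathbf Y)|\le C,\qquad\mathbf u'\nabla^2L(\mathbf v)\mathbf u\ge c\,\mathrm{Var}_{\mathbf v}\Big(\sum_i\mathbf u'\boldsymbol\psi_iY_i\Bigm|\mathbf Z,T\Big).\tag{A.5}$$

The second bound uses $\mathrm{Var}(V)=\min_a\mathrm E(V-a)^2$.

The next lemma is the key step. Its Steps 2 and 3 adapt the geometric argument for the gap-Hamming problem (Chakrabarti and Regev (2012), Vidick (2012), Sherstov (2012)). Step 1 is a Bernoulli decomposition (see Aizenman et al. (2009)). A related reduction from dependent to independent pairs appears in Hadar et al. (2019).

**Lemma 2.** *There is $c_1>0$ such that, if $c_0$ is small enough, $|\mathbf v-\mathbf v^*|\le\delta_0$ and $|\mathbf u|=1$, then*

$$P_{\mathbf v}\Big\{\mathrm{Var}_{\mathbf v}\Big(\sum_i\mathbf u'\boldsymbol\psi_iY_i\Bigm|\mathbf Z,T\Big)<c_1m\Big\}\le Ce^{-c_1m}.$$

**Proof.** For $i\in G$, the parameter $\theta_i(\mathbf v)$ lies almost surely in a fixed compact set $\Theta_1\subset\Theta$. If $\mathcal P$ contains all indices, the variance equals $\sum_ib''(\theta_i(\mathbf v))(\mathbf u'\boldsymbol\psi_i)^2$. The claim then follows from Assumptions 1.3 and 2 and Hoeffding's inequality. We turn to the other case.

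*Step 1: responses that do not depend on $\mathbf Z$.* Choose two bounded intervals of positive $\nu$-measure at a positive distance from each other. Let $\nu^-$ and $\nu^+$ be the normalized restrictions of $\nu$ to the lower and upper one. The density (1.1) is bounded below on these intervals, uniformly in $\theta\in\Theta_1$. So for a constant $\pi\in(0,1)$, the response law can be written as

$$\pi(\nu^-+\nu^+)/2+(1-\pi)Q_\theta,\qquad\theta\in\Theta_1,$$

where $Q_\theta$ is a probability measure.

We may therefore generate $P_{\mathbf v}$ as follows. Independently of $\mathbf Z$, put each $i\in G$ in a set $H$ with probability $\pi$. For $i\in H$, draw independent $Y_i^\pm\sim\nu^\pm$ and a fair sign $\xi_i$, and set

$$Y_i=(Y_i^++Y_i^-)/2+h_i\xi_i,\qquad h_i=(Y_i^+-Y_i^-)/2\in[c,C].$$

Draw $Y_i$ from $Q_{\theta_i(\mathbf v)}$ for $i\in G\setminus H$, and from the exponential family for $i\notin G$.

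Let $\mathcal U$ be generated by $H$, $(Y_i^\pm)_{i\in H}$ and $(\mathbf Z_i,Y_i)_{i\notin H}$. Given $\mathcal U$, the vector $\boldsymbol\xi$ is uniform on $\{-1,1\}^H$ and independent of $(\mathbf Z_i)_{i\in H}$, and $T$ is a function of $\boldsymbol\xi$ alone. Let $F$ be the set of sign vectors that give the observed $T$. Given $(\mathcal U,T)$, the vector $\boldsymbol\xi$ is uniform on $F$. The $\mathbf Z_i$, $i\in H$, remain independent of it and of each other, with their original laws.

*Step 2: $F$ is spread out in most directions.* Let $\epsilon>0$ be a small constant, chosen in Step 3. Given $\mathcal U$, two possible values of $\mathbf Y$ are within distance $C\sqrt m$. So $T$ takes at most $(Cm^{3/2})^D\le e^{\epsilon m}$ values, if $c_0$ is small enough. Consequently, outside an event of probability $e^{-\epsilon m}$,

$$|F|\ge2^{|H|}e^{-2\epsilon m}.$$

Let $\boldsymbol\mu$ and $\Gamma$ be the mean and covariance of the uniform law on $F$. Let $\Pi$ project on the eigenvectors of $\Gamma$ with eigenvalues at most $1/8$, and let $r$ be its rank. By Markov's inequality, at least half of the points of $F$ satisfy $|\Pi(\boldsymbol\xi-\boldsymbol\mu)|^2\le r/4$.

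On the whole cube, the mean of $|\Pi(\boldsymbol\xi-\boldsymbol\mu)|^2$ is at least $r$. By (A.2), such points form a fraction at most $Ce^{-cr}$ of the cube. Hence $e^{-2\epsilon m}/2\le Ce^{-cr}$, which gives $r\le C(\epsilon m+1)$.

*Step 3: the covariates avoid the exceptional directions.* Put $x_i=h_i\mathbf u'\boldsymbol\psi_i$ for $i\in H$. Then

$$\mathrm{Var}_{\mathbf v}\Big(\sum_i\mathbf u'\boldsymbol\psi_iY_i\Bigm|\mathcal U,\mathbf Z,T\Big)=\mathbf x'\Gamma\mathbf x\ge|(\mathrm{Id}-\Pi)\mathbf x|^2/8.\tag{A.6}$$

Given $(\mathcal U,T)$, the projection is fixed and the $x_i$ are independent and bounded. Thus

$$\begin{aligned}\mathrm E_{\mathbf v}\{|(\mathrm{Id}-\Pi)\mathbf x|^2\mid\mathcal U,T\}&\ge\sum_{i\in H}(1-\Pi_{ii})h_i^2\,\mathrm{Var}(\mathbf u'\boldsymbol\psi_i)\\&\ge c\sum_{i\in H}\mathrm{Var}(\mathbf u'\boldsymbol\psi_i)-Cr.\end{aligned}$$

By (A.3) and Hoeffding's inequality, the last sum is at least $cm$ outside an event of probability $e^{-cm}$. These constants do not depend on $\epsilon$. We can therefore fix $\epsilon$ so that the right side is at least $cm$ for large $m$. By (A.2), the variance in (A.6) is then at least $2c_1m$ outside an event $\mathcal E$ of probability $Ce^{-cm}$.

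By the law of total variance, the variance given only $(\mathbf Z,T)$ is at least $2c_1m\{1-P_{\mathbf v}(\mathcal E\mid\mathbf Z,T)\}$. By Markov's inequality, this is below $c_1m$ with probability at most $2P_{\mathbf v}(\mathcal E)$. Decreasing $c_1$ if necessary completes the proof. ∎

**Lemma 3.** *There are constants $\delta,c_2>0$ such that the following holds if $c_0$ is small enough. Let $1\le x\le c_2n_*$ and $\varepsilon^2=\rho^2+x/m$. With probability at least $1-Ce^{-x}$, for all $|\mathbf u|\le\delta$,*

$$|\nabla L(\mathbf v^*+\mathbf u)|\le Cm(|\mathbf u|+\varepsilon),\tag{A.7}$$

$$\mathbf u'\nabla L(\mathbf v^*+\mathbf u)\ge m(c|\mathbf u|^2-C\varepsilon^2).\tag{A.8}$$

*This also holds without conditioning on the $\mathbf W_i$.*

**Proof.** We take $8\delta\le\delta_0/\sqrt{\bar k}$, and $c_0,c_2$ so small that $\varepsilon\le\delta$.

Let $f$ be the true density of $\mathbf Y$ given $(\mathbf Z,T)$. Put $L^\circ=-\log f(\mathbf Y)$ and $\Lambda_{\mathbf v}=\log\{f(\mathbf Y)/f_{\mathbf v}(\mathbf Y)\}$. Then $\mathrm Ee^{-\Lambda_{\mathbf v}}=1$. Moreover, $e^{\Lambda_{\mathbf v}}$ is the product of $R_{\mathbf v}$ and the likelihood ratio of $P_{\mathbf v}$ to $P$ based on $(\mathbf Z,T)$. The second factor has mean one, so the Cauchy–Schwarz inequality gives $\mathrm Ee^{\Lambda_{\mathbf v}/2}\le(\mathrm ER_{\mathbf v})^{1/2}$.

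Let $\varepsilon\le z\le\delta_0/\sqrt{\bar k}$, and let $\mathbf v$ lie in the cube $\mathbf v^*+[-z,z]^{\bar k}$. Since $\rho\le z$ and $mz^2\ge1$, Markov's inequality, (A.4) and (A.5) give

$$P\{|L(\mathbf v)-L^\circ|>Cmz^2\}\le2e^{-mz^2}.$$

Apply this at the center and the vertices of the cube, for every $z=2^j\varepsilon$, $j\ge0$, in the permitted range. The total failure probability is at most $C\sum_je^{-4^jx}\le Ce^{-x}$.

On the remaining event, convexity gives $L-L^\circ\le Cmz^2$ throughout each cube. The inequality $L(\mathbf v)\ge2L(\mathbf v^*)-L(2\mathbf v^*-\mathbf v)$ gives $L-L^\circ\ge-Cmz^2$. Convexity then implies $|\nabla L|\le Cmz$ on the concentric cube of half the size. Choosing the smallest $z=2^j\varepsilon$ with $z\ge2|\mathbf u|$ proves (A.7).

For (A.8), we transfer Lemma 2 to the true law. Every event $\mathcal E$ satisfies $P(\mathcal E)\le\{\mathrm E_{\mathbf v}R_{\mathbf v}^2\cdot P_{\mathbf v}(\mathcal E)\}^{1/2}$. Take $\delta$ so small that the exponent in (A.4) is at most $c_1m/2$ for $|\mathbf v-\mathbf v^*|\le\delta$. Lemma 2 and (A.5) then give, for each such $\mathbf v$ and each $\mathbf u$,

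$$P\{\mathbf u'\nabla^2L(\mathbf v)\mathbf u<cm|\mathbf u|^2\}\le Ce^{-c_1m/4}.$$

Fix $|\mathbf u|\le\delta$. By Fubini's theorem and Markov's inequality, with probability at least $1-Ce^{-cm}$ the lower bound on the Hessian holds on at least half of the segment from $\mathbf v^*$ to $\mathbf v^*+\mathbf u$. On the rest of the segment the Hessian is nonnegative definite. Taylor's formula yields

$$L(\mathbf v^*+\mathbf u)-L(\mathbf v^*)-\mathbf u'\nabla L(\mathbf v^*)\ge cm|\mathbf u|^2.$$

With probability at least $1-Ce^{-cm}$ this holds on a $1/m$-net of the ball $|\mathbf u|\le\delta$, since the net needs only $Cm^{\bar k}$ points. By (A.7), $L$ is $Cm$-Lipschitz on the ball and $|\nabla L(\mathbf v^*)|\le Cm\varepsilon$. Hence, for all $|\mathbf u|\le\delta$,

$$\mathbf u'\nabla L(\mathbf v^*+\mathbf u)\ge L(\mathbf v^*+\mathbf u)-L(\mathbf v^*)\ge cm|\mathbf u|^2-Cm\varepsilon|\mathbf u|-C.$$

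As $m\varepsilon^2\ge1$, this implies (A.8). For small $c_2$, all the probabilities $Ce^{-cm}$, including that of the failure of (A.3), are at most $Ce^{-x}$. ∎

### A.3. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $\zeta_l$ be the smallest value of $x\ge1$ for which (A.7) and (A.8) hold on $I_l$, and put $\varepsilon_l^2=\rho_n^2+\zeta_l/n_l$. By Lemma 3,

$$P(\zeta_l>z)\le Ce^{-z},\qquad1\le z\le c_2n_*.\tag{A.9}$$

Take $2c_0\le c_2$. With probability at least $1-Ce^{-x}$ we have $\max_l\zeta_l\le x+\log K\le2c_0n_*$. We work on this event.

Let $\boldsymbol\alpha_{\cdot j}=(\alpha_{pj})_{p\in\mathcal P}$ and $\delta'=\delta/\sqrt{q+1}$. Let $\widetilde{\boldsymbol\alpha}$ minimize $S$ over the compact convex set

$$\mathcal B=\{\boldsymbol\alpha:\max_j|\boldsymbol\alpha_{\cdot j}-\boldsymbol\alpha^*_{\cdot j}|\le\delta'\}.$$

Write $\mathbf w_j=\widetilde{\boldsymbol\alpha}_{\cdot j}-\boldsymbol\alpha^*_{\cdot j}$ and $\mathbf u_l=(\mathbf w_l,\dots,\mathbf w_{l+q})$.

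We localize with exponential weights, in the manner of Combes and Thomas (1973). Fix $l_0\le K$ and $0\le\sigma\le1$, and put $\omega_j=e^{-\sigma|j-l_0|}$. The point with components $\widetilde{\boldsymbol\alpha}_{\cdot j}-\omega_j\mathbf w_j$ is in $\mathcal B$. So the derivative of $S$ at $\widetilde{\boldsymbol\alpha}$ in the direction $(\omega_j\mathbf w_j)_j$ is nonpositive.

The part of this direction that is active on $I_l$ differs from $\omega_l\mathbf u_l$ by at most $C\sigma\omega_l|\mathbf u_l|$. Each entry of the gradient of the penalty is at most $C\lambda$ in absolute value, because the entries of $\widetilde{\boldsymbol\alpha}$ are bounded. Using (A.7), (A.8) and $n_l\asymp n_*$, we get

$$0\ge\sum_{l=1}^K\omega_l\Big\{c|\mathbf u_l|^2-C\varepsilon_l^2-C\sigma|\mathbf u_l|(|\mathbf u_l|+\varepsilon_l)-C\frac\lambda{n_*}|\mathbf u_l|\Big\}.$$

There is thus a constant $\sigma_0>0$ such that, for $0\le\sigma\le\sigma_0$,

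$$\sum_{l=1}^K\omega_l|\mathbf u_l|^2\le C\sum_{l=1}^K\omega_l\{\varepsilon_l^2+(\lambda/n_*)^2\}.\tag{A.10}$$

Take $\sigma=\sigma_0$. Then $\sum_l\omega_l\le C$ and $\omega_{l_0}=1$. Since $l_0$ is arbitrary,

$$\max_l|\mathbf u_l|\le C\Big(\sqrt{\frac{x+\log K}{n_*}}+\rho_n+\frac\lambda{n_*}\Big).$$

For small $c_0$ this is at most $\delta'/2$. So $\widetilde{\boldsymbol\alpha}$ is interior to $\mathcal B$ and, by convexity, minimizes $S$ globally. The stated bound follows from (A.1) and (2.3).

It remains to prove uniqueness. If $L_l$ were not strictly convex in $\mathbf v$ on its domain, equality in Hölder's inequality would give a direction $\mathbf u\ne0$ for which $\sum_i\mathbf u'\boldsymbol\psi_iy_i$ is constant almost everywhere on $A_l$. Then $L_l$ would be affine along the line through $\mathbf v^*$ in that direction. For small $c_0$ this contradicts (A.8), applied to $\pm\delta\mathbf u/|\mathbf u|$. Hence $S$ is strictly convex. ∎

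**Proof of Theorem 2.** By (A.9), $\mathrm E\exp\{\min(\zeta_l,c_2n_*)/2\}\le C$. Jensen's inequality gives the same bound for the average over $l$ of the truncated variables, whatever their dependence. On the event of the previous proof no truncation occurs. So, after removing a further event of probability $Ce^{-x}$,

$$K^{-1}\sum_l\varepsilon_l^2\le C(\rho_n^2+x/n_*).\tag{A.11}$$

Now take $\sigma=0$ in (A.10), and apply (A.1) and (2.3). ∎

### A.4. Proofs of Corollary 1 and Theorem 3

**Proof of Corollary 1.** For large $n$ we have $N/n\le K\le K_W$ and $K\to\infty$. Since $\max_iN_i=O(N/n)$, it follows that $n_*\asymp N/K\to\infty$. Also $D\le(q+3)dK_W/K$. So the first condition in (2.4) holds if the constant in $K_W$ is small, and then $Ke^{-cn_*}\to0$ in Lemma 1.

For degree at least $\lceil s\rceil-1$, there is a linear spline approximation operator on $J$ equal intervals whose uniform error on real $s$-smooth functions is at most $CJ^{-s}$ (de Boor (2001, Chapter XII)). The same holds with $s_0$ in place of $s$. Applied coordinatewise to $\boldsymbol\beta_W$, the operator commutes with linear functionals. By duality, its error in $|\cdot|_W$ is at most $CK_W^{-s_0}$, with $C$ independent of $d$. Therefore

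$$\rho_n\le C(K^{-s}+K_W^{-s_0})\le C(N^{-s/(2s+1)}+K_W^{-s_0})\to0.$$

Finally, $n_*^{-1/2}+\lambda_p/n_*\le C(K/N)^{1/2}\le C(n^{-1/2}+N^{-s/(2s+1)})$. Apply Theorem 2. ∎

**Proof of Theorem 3.** Let $\theta^\circ$ be zero in case (a) and an interior point of $\Theta_0$ in case (b), and take $\beta_0\equiv\theta^\circ$. Assign the subjects cyclically to $d-1$ categories, with indicators $X^{(2)},\dots,X^{(d)}$. The norm $|\mathbf u|_W=3\max_p|u_p|$ is admissible. Times within a category are $h=(d-1)/n$ apart. Let $\chi$ be an infinitely differentiable function supported in $(-1/2,1/2)$, with $\chi(0)=1$.

For the second term, put $\epsilon=c'h^{s_0}/\log n$, with $c'$ small. Let $U_i,Z_i$, $i\le n$, be independent, with $P(U_i=k)=2^{-|k|}/3$ on the integers and $Z_i\sim\mathrm{Bernoulli}(1/2)$. For $a\in\{0,1\}$, define a prior on models by drawing only the variables $V_i=U_i-aZ_i$ and setting

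$$\beta_1\equiv a\epsilon,\qquad\beta_p(t)=\epsilon\sum_{i:\,X_i^{(p)}=1}V_i\,\chi\Big(\frac{t-t_i}h\Big)\quad(p\ge2).$$

In this model, let $X_i^{(1)}$ have the conditional law of $Z_i$ given $V_i$. Its success probability is $1/3$, $1/2$ or $2/3$, so its variance is at least $2/9$. With prior probability $1-O(1/n)$ we have $\max_i|V_i|\le1+3\log n$. The model then belongs to $\mathcal M$ if $c'$ is small.

Under the mixture, $(X_i^{(1)},V_i)$ has the law of $(Z_i,U_i-aZ_i)$, and $\theta_i=\theta^\circ+\epsilon(V_i+aX_i^{(1)})$. So the pairs $(X_i^{(1)},\theta_i)$ are independent copies of $(Z_1,\theta^\circ+\epsilon U_1)$, for both values of $a$. Set $Y_i=0$ when $\theta_i\notin\Theta$, which concerns only models outside $\mathcal M$. The two mixtures then give the same law to the data. Their values of $\beta_1$ differ by $\epsilon$. Hence, for any estimator, some model in $\mathcal M$ has error at least $\epsilon/2$ with probability at least $1/2-O(1/n)$.

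The first term follows from the classical construction. Take $\beta_p\equiv0$ for $p\ge2$, $X_i^{(1)}\sim\mathrm{Bernoulli}(1/2)$, $J=\lceil n^{1/(2s+1)}\rceil$, and

$$\beta_1(t)=c'J^{-s}\sum_{j=1}^Jw_j\chi(Jt-j+1/2),\qquad\mathbf w\in\{0,1\}^J.$$

The Varshamov–Gilbert bound provides at least $2^{J/8}$ such functions whose mutual $L_2$ distances are at least of order $c'J^{-s}$. The Kullback–Leibler divergences between the corresponding laws are at most $Cc'^2nJ^{-2s}\le Cc'^2J$. For small $c'$, Fano's inequality gives the first term (see Tsybakov (2009, Chapter 2)). The larger of the two terms is at least half their sum. ∎

### A.5. Proof of Theorem 4

Since $d\le D$, condition (2.4) gives $\log d\le c_0n_{*,p}/2$. Apply the proof of Theorem 2 to each fit, with $x+\log d$ in place of $x$. All $d$ events hold simultaneously with probability at least $1-Ce^{-x}$.

Fix $p$, let $g^*$ be the approximating spline for $\beta_p$, and write $\|\cdot\|$ for the $L_2$ norm. Then $\|\widehat\beta_p-g^*\|\le C\kappa$. Sum (A.7) and (A.8) over the knot intervals, and use (A.1) and (A.11). For splines $g$ with coefficients in $\mathcal B$, and all $f\in\mathbb G_p$, the directional derivatives satisfy

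$$|\mathcal L_p'(g)f|\le C(\|g-g^*\|+\kappa)\|f\|,\qquad\mathcal L_p'(g)(g-g^*)\ge c\|g-g^*\|^2-C\kappa^2.\tag{A.12}$$

Let $\Phi(z)=2\mathcal L_p(z\widehat\beta_p)+\gamma z$, which is convex.

If $\beta_p\equiv0$, then $g^*=0$ and $\Phi'(0)\ge\gamma-C\kappa^2$. This is positive when the constant in the theorem is large, so $\widehat c_p=0$.

Otherwise $\|\widehat\beta_p\|\asymp\|\beta_p\|$, since $\beta_{\min}/\kappa$ is large. The coefficients of $\widehat\beta_p$ are bounded and within $\delta'/2$ of those of $g^*$. So $g=z\widehat\beta_p$ has coefficients in $\mathcal B$ whenever $|z-1|\le c_3$, for a constant $c_3\in(0,1/2]$. Write $(z-1)\widehat\beta_p=(g-g^*)-(\widehat\beta_p-g^*)$ and apply (A.12) to obtain

$$(z-1)\Phi'(z)\ge c(z-1)^2\|\beta_p\|^2-C\kappa^2-\gamma|z-1|.$$

The right side is positive at $|z-1|=z_0=C'(\kappa/\|\beta_p\|+\gamma/\|\beta_p\|^2)$, for a suitable constant $C'$. The condition on $\gamma$, with a large enough constant, ensures that $z_0\le c_3$. By convexity, $|\widehat c_p-1|<z_0$. Thus $\widehat\beta_p^{\rm NNG}\not\equiv0$ and

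$$\|\widehat\beta_p^{\rm NNG}-\beta_p\|\le z_0\|\widehat\beta_p\|+\|\widehat\beta_p-\beta_p\|\le C(\kappa+\gamma/\beta_{\min}).\qquad∎$$
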